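\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vt}{\vartheta}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Unbiased likelihood estimation of mutation and selection\\ in Wright-Fisher diffusions at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a Monte Carlo estimator of the likelihood of a discretely observed Wright-Fisher diffusion that is unbiased, positive, and continuous jointly in the mutation and selection parameters. This solves a problem left open by Garc\'ia-Pareja and Nobile, whose estimator requires known mutation rates. For $n$ observations and a continuously differentiable selection function, an expected cost $O((n+N)\log^6N)$ gives relative error $O(nN^{-5/2})$ in the likelihood and error $O(N^{-5/2})$ in a nondegenerate maximizer, in place of the Monte Carlo rate $N^{-1/2}$. Each further derivative gains one power of $N$, and we prove that no randomized method achieves a better exponent. For polynomial selection, including the coupled multilocus model, we obtain joint estimators with exponentially small error.
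\end{abstract}

\section{Introduction}

Diffusions describe quantities that evolve continuously, but they are nearly always recorded at finitely many times. The likelihood of such a record is a product of transition densities, which are seldom known explicitly, see \cite{Sor}. One remedy is to maximize instead a random function whose expectation is the likelihood.

We follow this route for the Wright-Fisher diffusion on $[0,1]$,
\begin{equation}\label{eq:WF}
dX_t=[\alpha(X_t)+X_t(1-X_t)\eta(X_t;\sigma)]\,dt+\sqrt{X_t(1-X_t)}\,dB_t,
\qquad \alpha(x)=\tfrac12\big(a-(a+b)x\big).
\end{equation}
In population genetics $X_t$ is the frequency of one of two alleles, $a,b>0$ are the rates of mutation towards it and away from it, and $\eta(\cdot;\sigma)$ describes selection. All of $\vt=(a,b,\sigma)$ is unknown. We write $p_\vt(x,y;t)$ for the transition density and call $A(x;\sigma)=\int_0^x\eta(\xi;\sigma)d\xi$ the selection potential.

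Garc\'ia-Pareja and Nobile \cite{GN} treat the case where $a$ and $b$ are known and $\eta(\cdot;\sigma)\in C^1$. They combine the Simultaneous Acceptance Method \cite{BPRF,BPR} with exact simulation of neutral bridges \cite{JS,GHK} and average $N$ samples for each of the $n$ observations. Their main result (Corollaries 1 and 2 in \cite{GN}) is that, for fixed data, this unbiased estimator converges to the likelihood almost surely and uniformly in $\sigma$, so that its maximizers converge to the maximum likelihood estimator (MLE). They leave the joint estimation of mutation and selection open. Their change of measure cannot alter $a$ and $b$: path laws with different mutation rates stop being equivalent once the corresponding boundary is reached \cite{Jen}, which happens when the rate is below one.

Averaging also limits the accuracy. Beskos, Papaspiliopoulos and Roberts \cite{BPR} show that maximizers of such averages converge at the rate $N^{-1/2}$. They recover the limit law of the exact MLE when $N/\sqrt n\to\infty$, that is, at a total cost of larger order than $n^{3/2}$.

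We remove both limitations. Suppose that $A(\cdot;\sigma)\in C^s$ for an integer $s\ge2$, so that $s=2$ is the setting of \cite{GN}. We construct an unbiased and positive estimator $\cL^n_N$ of the likelihood $\cL^n$, continuous in $(a,b,\sigma)$ and valid for arbitrary positive mutation rates, with expected cost $O((n+N)\log^6N)$. If $A$ is smooth in $\sigma$, then
\[
\E\sup_{\vt}\Big|\frac{\cL^n_N(\vt)}{\cL^n(\vt)}-1\Big|\le C\,n\,N^{-s-1/2},
\]
with $C$ independent of the data, however close to the boundary they lie (Theorem \ref{th:main}). The maximizers approach a nondegenerate MLE at the rate $N^{-s-1/2}$ (Corollary \ref{co:mle}), and they are asymptotically efficient at a cost $O(n\log^6n)$ per likelihood evaluation (Corollary \ref{co:eff}). Both rates are optimal among all randomized algorithms that access the model by evaluating $A,\eta,\eta',\dots$ at points (Theorem \ref{th:lower}).

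There are several other approaches to Wright-Fisher likelihoods. Song and Steinr\"ucken \cite{SS} truncate a Jacobi expansion for diploid selection, which gives a deterministic, hence biased, approximation. Sant, Jenkins and Ruggiero \cite{SJR} obtain a Dirichlet mixture representation for genic selection. The exact Bayesian method of \cite{SJKS} allows polynomial selection and keeps the mutation rates fixed. For reflected elliptic diffusions, likelihoods are computed from numerical eigenpairs in \cite{GW}.

Our method owes most to work on the complexity of numerical problems. Correcting an interpolant by random sampling, and proving lower bounds with random bumps, go back to Bakhvalov \cite{Bak}. The closest precedent is due to Papageorgiou and Wo\'zniakowski \cite{PW}. By linearizing in the potential, they obtain the optimal randomized rate $N^{-5/2}$ for the smallest eigenvalue of a regular Sturm-Liouville problem with a $C^2$ potential; see also \cite{Kwas} for Feynman-Kac integrals. We further use coefficient approximation \cite{Pry}, contour inversion of the Laplace transform \cite{Tal}, and the randomized removal of bias of \cite{McL,RG}. The main new ingredient is Lemma \ref{le:stab}. It controls the entire transition density, and its parameter derivatives, by a weak norm of the potential, uniformly up to singular boundaries whose exponents are themselves unknown.

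Section \ref{se:approach} proves this stability estimate. The estimator is built and analysed in Section \ref{se:est}, and Section \ref{se:lower} contains the lower bounds. Section \ref{se:coupled} deals with several loci, and Section \ref{se:conc} discusses what remains open.

\section{Estimation approach}\label{se:approach}

Let $\Theta\subset(0,\infty)^2\times\R^d$ be a compact box with nonempty interior. For observations $x^0,\dots,x^n$ separated by times $\Delta t_1,\dots,\Delta t_n$, the likelihood is
\[
\cL^n(\vt)=\prod_{i=1}^np_\vt(x^{i-1},x^i;\Delta t_i),\qquad\vt\in\Theta .
\]
We write $\rho(x)=x(1-x)$, $\|f\|_{C^s}=\sum_{j\le s}\|f^{(j)}\|_\infty$ and $\|f\|_\Lip=\|f\|_\infty+\|f'\|_\infty$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Fix an integer $s\ge2$ and numbers $R>0$, $0<\tau\le1$. We use the following assumptions.
\begin{itemize}
\item[1.] For every $\sigma$, $A(\cdot;\sigma)\in C^s[0,1]$ and $\|A(\cdot;\sigma)\|_{C^s}\le R$. For every $x$, $A(x;\cdot)$ is continuous.
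\item[2.] The data satisfy $x^0\in[0,1]$, $x^1,\dots,x^n\in(0,1)$ and $\tau\le\Delta t_i\le1/\tau$.
\item[3.] The map $\sigma\mapsto A(\cdot;\sigma)\in C^s[0,1]$ is twice continuously differentiable, with derivatives bounded by $R$.
\end{itemize}
Assumptions 1 and 2 are in force throughout Sections \ref{se:approach}--\ref{se:lower}, and Assumption 3 only where stated. For $s=2$, Assumption 1 is the regularity required in \cite{GN}, with the bounds on $\eta$ and $\eta'$ taken uniform over the compact parameter set.

The positive constants $c,C,N_0$ may change from line to line and depend only on $\Theta,s,R,\tau$. The constant $C_q$ may also depend on $q$. We always take $t\in[\tau,1/\tau]$. Cost is measured in the real number model: an arithmetic operation, a comparison, an elementary function, a uniform random number and an evaluation of $A$ each cost one unit.

We shall replace $A$ by a random discontinuous function, so we first define the generator for rough potentials. Let $\mathfrak B$ be the space of bounded Borel functions on $[0,1]$ with the supremum norm. Let $\cZ$ be the set of $z=(a,b,V)\in\R^2\times\mathfrak B$ with $(a,b)$ allowed by $\Theta$ and $\|V\|_\infty\le R+1$. We put $z(\vt)=(a,b,A(\cdot;\sigma))$ and identify $\delta\in\mathfrak B$ with $(0,0,\delta)$. For $z\in\cZ$ let
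\[
w(x)=x^a(1-x)^b,\qquad m_z=2we^{2V}/\rho .
\]
Let $-\cG_z$ be the self-adjoint operator in $L^2(m_z)$ associated with the closed form $\int_0^1we^{2V}|f'|^2dx$, defined on all locally absolutely continuous $f\in L^2(m_z)$ for which it is finite. With $v=e^{2V}u'$, the differential equation $\cG_zu=\lambda u$ becomes
\begin{equation}\label{eq:sys}
u'=e^{-2V}v,\qquad (wv)'=\lambda u\,m_z,\quad\text{that is,}\quad \rho v'+2\alpha v=2\lambda e^{2V}u .
\end{equation}

We need the solutions that are regular at the endpoints. Put $\nu=\frac14\min_\Theta\min(1,a,b)$, and allow $z$ to be complex and within distance $\nu$ of $\cZ$. On $[0,\frac12]$ define
\begin{equation}\label{eq:H}
Hf(x)=\frac1{w(x)}\int_0^x\frac{fw}{\rho}=(1-x)^{-b}\int_0^1f(xr)\,r^{a-1}(1-xr)^{b-1}dr
\end{equation}
and $Kf(x)=2\int_0^xe^{-2V}H(e^{2V}f)$. If $|f(x)|\le x^j$, then $|Hf(x)|\le Cx^j/(j+1)$. By induction, $|K^jf(x)|\le\|f\|_\infty(Cx)^j/(j!)^2$ for every bounded $f$, and so $\|(I-\lambda K)^{-1}\|\le e^{C\sqrt{|\lambda|}}$. The functions
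\begin{equation}\label{eq:u}
u_0=\sum_{j\ge0}\lambda^jK^j1,\qquad v_0=2\lambda H(e^{2V}u_0)
\end{equation}
solve \eqref{eq:sys} with $u_0(0)=1$, are holomorphic in $(\lambda,z)$, and satisfy
\begin{equation}\label{eq:ubound}
|u_0|+|v_0|\le Ce^{C\sqrt{|\lambda|}}\quad\text{on }[0,\tfrac12].
\end{equation}
The reflection $x\mapsto1-x$ gives a solution $(u_1,v_1)$ with $u_1(1)=1$ and the same properties on $[\frac12,1]$. Both solutions extend to $(0,1)$, and their Wronskian $W=w\,(v_0u_1-u_0v_1)$ does not depend on $x$.

The first lemma collects standard Sturm-Liouville facts. It and Lemma \ref{le:stab}(a) hold, with the same proofs, on a real neighbourhood of $\cZ$.

\begin{lemma}\label{le:spec}
For $z\in\cZ$, the operator $\cG_z$ has an orthonormal basis of eigenfunctions $e_k$, with eigenvalues $-\mu_k$ such that $0=\mu_0<\mu_1<\cdots$ and $ck^2\le\mu_k\le Ck^2$. The eigenvalues are the zeros of $\lambda\mapsto W(\lambda)$, and at $\lambda=-\mu_k$ both $u_0$ and $u_1$ are multiples of $e_k$. For all other $\lambda$, the resolvent $(\lambda-\cG_z)^{-1}$ has the kernel $u_0(x\wedge y)u_1(x\vee y)/W(\lambda)$ with respect to $m_z$.
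\end{lemma}

\begin{proof}
Call $F_f=we^{2V}f'$ the flux of $f$. If $g\in L^2(m_z)$, then $\int w|g|/\rho<\infty$, so $wg\to0$ along some sequences tending to $0$ and to $1$. Integration by parts therefore gives the following criterion.
\begin{itemize}
\item[(D)] If $f$ and $F_f$ are absolutely continuous and $F_f/w$ and $F_f'/m_z$ are bounded, then $f$ lies in the domain of $\cG_z$ and $\cG_zf=F_f'/m_z$.
\end{itemize}
For $V=0$, (D) shows that the Jacobi polynomials form a complete system of eigenfunctions, with $\mu_k=k(k+a+b-1)/2$. A general $V$ leaves the form domain unchanged and changes Rayleigh quotients by a factor between $e^{-4\|V\|_\infty}$ and $e^{4\|V\|_\infty}$. The min-max principle gives discreteness of the spectrum and the bounds on $\mu_k$.

Let $e$ be an eigenfunction. Testing against Lipschitz functions shows that it solves \eqref{eq:sys} and that $F_e$ vanishes at both endpoints. The constant $F_eu_0-e\,wv_0$ then tends to zero along a sequence $x\to0$, so $e$ is a multiple of $u_0$. Likewise it is a multiple of $u_1$. Hence the eigenvalue is simple and $W$ vanishes at it. Conversely, if $W(\lambda)=0$, then $u_0$ is an eigenfunction by (D). Finally, the stated kernel maps $f\in C_c(0,1)$ to a solution $g$ of the differential equation $(\lambda-\cG_z)g=f$ that is a multiple of $u_0$ near $0$ and of $u_1$ near $1$. By (D), $g$ is in the domain.
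\end{proof}

Define the kernel and the weak norm
\begin{equation}\label{eq:h}
h_z(x,y;t)=\sum_{k\ge0}e^{-\mu_kt}e_k(x)e_k(y),\qquad
\|\delta\|_*=\sup_{0<x\le1/2}x^{\nu-1}\Big(\Big|\int_0^x\delta\Big|+\Big|\int_{1-x}^1\delta\Big|\Big).
\end{equation}
To first order, $h_z$ feels a perturbation of the potential only through $\|\cdot\|_*$. This will allow independent local errors to cancel.

\begin{lemma}\label{le:stab}
The following hold uniformly in $x,y\in[0,1]$, $t\in[\tau,1/\tau]$ and $z\in\cZ$.
\begin{itemize}
\item[(a)] The series for $h_z$ converges uniformly, and $h_z$ is $C$-Lipschitz in $x$ and $y$. The map $z\mapsto h_z(x,y;t)$ is of class $C^3$, and it and its derivatives up to order three are bounded by $C$.
\item[(b)] If $\|V\|_\Lip\le R$, then for all $\delta\in\mathfrak B$ and all $\zeta=(\bar a,\bar b,\bar V)$ with $|\bar a|+|\bar b|+\|\bar V\|_\Lip\le1$,
\[
|Dh_z[\delta]|+|D^2h_z[\zeta,\delta]|\le C\|\delta\|_* .
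\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix $z_0\in\cZ$ and $k\ge0$, and put $\lambda_k=-\mu_k(z_0)$. Call a quantity \emph{moderate} if its modulus is at most $C^{k+1}$, and \emph{non-negligible} if its reciprocal is moderate. By \eqref{eq:ubound}, the functions $u_0,v_0$ on $[0,\frac12]$, $u_1,v_1$ on $[\frac12,1]$, and $W$ are moderate for complex $(\lambda,z)$ with $|\lambda-\lambda_k|\le1$ and $\|z-z_0\|\le\nu$. By Cauchy's estimates, so are their first two derivatives in $(\lambda,z)$ when these radii are halved.

(a) Let a dot denote $\partial_\lambda$. From \eqref{eq:sys} we get $\big(w(\dot v_iu_i-\dot u_iv_i)\big)'=u_i^2m_z$ for $i=0,1$. Thus, at $(\lambda_k,z_0)$,
\begin{equation}\label{eq:norm}
w(\dot v_0u_0-\dot u_0v_0)(\tfrac12)=\int_0^{1/2}u_0^2m_{z_0},\qquad
w(\dot u_1v_1-\dot v_1u_1)(\tfrac12)=\int_{1/2}^1u_1^2m_{z_0}.
\end{equation}
Since $u_0(0)=1$ and $u_0'$ is moderate, $u_0\ge\frac12$ on an interval of non-negligible length. So the first integral is non-negligible, and by symmetry so is the second. By \eqref{eq:norm}, the vectors $Y_i=(u_i,v_i)(\frac12)$ have non-negligible norms. We have $Y_1=\gamma Y_0$, where $\gamma$ is therefore both moderate and non-negligible. Moreover,
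\[
\dot W=\gamma\int_0^{1/2}u_0^2m_{z_0}+\gamma^{-1}\int_{1/2}^1u_1^2m_{z_0}=\gamma\int_0^1u_0^2m_{z_0}
\]
is non-negligible. In particular the zeros of $W$ are simple.

Let $\iota$ index the component of $Y_0$ of larger modulus at $(\lambda_k,z_0)$. The $k$-th term of the series for $h_z$ is
\begin{equation}\label{eq:Tk}
T_k=e^{\lambda t}\,\frac{\gamma\,\bar u(x)\bar u(y)}{\dot W}\bigg|_{\lambda=\lambda_k},\qquad
\gamma=\frac{Y_1^\iota}{Y_0^\iota},\qquad
\bar u=\begin{cases}u_0&\text{on }[0,\frac12],\\ u_1/\gamma&\text{on }(\frac12,1].\end{cases}
\end{equation}
Choose a non-negligible $r\le\nu/4$ such that, for $|\lambda-\lambda_k|\le r$ and $\|z-z_0\|\le r$, each of $\dot W,Y_0^\iota,Y_1^\iota$ differs from its value at $(\lambda_k,z_0)$ by at most half the modulus of that value. Then $W(\cdot;z_0)$ has a single zero in the disc $|\lambda-\lambda_k|\le r$ and is non-negligible on its boundary. By Rouch\'e's theorem there is a non-negligible $r'\le r$ such that, for $\|z-z_0\|<r'$, the function $W(\cdot;z)$ has no zero on this circle and exactly one zero $\lambda_k(z)$ inside. This zero is holomorphic in $z$. Inserting it in \eqref{eq:Tk} defines a holomorphic function $T_k(z)$ on the ball $\|z-z_0\|<r'$, with
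\[
|T_k(z)|\le C^{k+1}e^{-ck^2}.
\]

For real $z$ in the ball, $T_k(z)$ is still the $k$-th term of $h_z$. Indeed, the zeros of $W(\cdot;z)$ are then simple and nonpositive. By Hurwitz's theorem the $k$-th of them moves continuously along the segment from $z_0$ to $z$, and it cannot cross the circle.

Cauchy's estimates now bound the derivatives of $T_k$ at $z_0$, up to order three, by $C^{k+1}e^{-ck^2}$. The Lipschitz constants of $T_k(z_0)$ in $x$ and $y$ obey the same bound, because $\bar u'$ is moderate. These bounds are summable in $k$ and uniform in $z_0$, which proves (a).

(b) Let $f$ be Lipschitz and $0<x\le\frac12$. We integrate by parts against $\int_0^\xi\delta$, whose modulus is at most $\|\delta\|_*\xi^{1-\nu}$. Since $|(fw/\rho)'(\xi)|\le C\|f\|_\Lip\,\xi^{\operatorname{Re}a-2}$ and $\operatorname{Re}a-\nu\ge2\nu$, we obtain
\begin{equation}\label{eq:parts}
\Big|\int_0^x\delta f\Big|\le C\|f\|_\Lip\|\delta\|_*,\qquad |H(\delta f)(x)|\le Cx^{-\nu}\|f\|_\Lip\|\delta\|_* .
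\end{equation}

Take a complex $z$ with $\|z-z_0\|<r'$ whose potential has Lipschitz norm at most $R+1$, and take $|\lambda-\lambda_k|\le1$. The second formula in \eqref{eq:H} shows that $H$ is bounded on Lipschitz functions. Hence $u_0$ and $v_0$ have moderate Lipschitz norms on $[0,\frac12]$. Differentiating $u_0=1+\lambda Ku_0$ and \eqref{eq:u} in the direction $\delta$ gives
\begin{align*}
(I-\lambda K)Du_0[\delta]&=\int_0^{\,\cdot}\Big(-2\delta e^{-2V}v_0+4\lambda e^{-2V}H(\delta e^{2V}u_0)\Big),\\
Dv_0[\delta]&=2\lambda H\big(e^{2V}Du_0[\delta]+2\delta e^{2V}u_0\big).
\end{align*}
By \eqref{eq:parts} and the integrability of $x^{-\nu}$, both $\sup_{[0,1/2]}|Du_0[\delta]|$ and $|Dv_0[\delta](\frac12)|$ are at most $C^{k+1}\|\delta\|_*$. The same holds for $u_1$ on $[\frac12,1]$ and for $v_1(\frac12)$, hence for $DW[\delta]$. For $|\lambda-\lambda_k|\le r$ it also holds for $D\dot W[\delta]$, by Cauchy's estimate in $\lambda$, and it holds for $D\lambda_k[\delta]=-DW[\delta]/\dot W$. The chain rule in \eqref{eq:Tk} yields
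\[
|DT_k(z)[\delta]|\le C^{k+1}e^{-ck^2}\|\delta\|_* .
\]
If the potential of $z_0$ has Lipschitz norm at most $R$, this applies to $z=z_0+\omega\zeta$ for all complex $|\omega|<r'$. Cauchy's estimate in $\omega$ gives a bound of the same form for $D^2T_k(z_0)[\zeta,\delta]$. It remains to sum over $k$.
\end{proof}

We can now return to the diffusion.

\begin{lemma}\label{le:dens}
For $\vt\in\Theta$ and $z=z(\vt)$, the transition density has the continuous version $p_\vt(x,y;t)=m_z(y)h_z(x,y;t)$ on $[0,1]\times(0,1)$, and $h_z(x,y;t)\ge c$ for all $x,y\in[0,1]$.
\end{lemma}

\begin{proof}
Let $\cG_0$ be the operator with $V=0$. It generates the neutral process, since the two semigroups agree on the Jacobi polynomials. Put $\phi=e^{-A}\cG_0e^A=\frac12\rho(\eta^2+\eta')+\alpha\eta$. By Girsanov's theorem (equation (3) in \cite{GN}), the law of $X$ on $[0,t]$ has the density
\[
\exp\Big\{A(X_t)-A(X_0)-\int_0^t\phi(X_r)dr\Big\}\ge c
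\]
with respect to the neutral law with the same $a,b$. By the Feynman-Kac formula, the generator of $X$ in $L^2(m_z)$ is $e^{-A}(\cG_0-\phi)e^A$. This operator is self-adjoint, the functions $e^{-A}P$ with $P$ a polynomial form a core, and by (D) it agrees with $\cG_z$ on them. So it equals $\cG_z$. The formula for $p_\vt$ follows for almost every $x$, and then for every $x$ by the Feller property and Lemma \ref{le:stab}(a).

The neutral transition law is a mixture of beta laws \cite{Tav,JS}. The weight of $\mathrm{Beta}(a,b)$ in it is the probability that a sum of independent exponential variables with rates $k(k+a+b-1)/2$, $k\ge1$, is at most $t$. This weight is positive, independent of $x$, and increasing in $t$ and in $a+b$. Hence $p_\vt\ge c\,m_z$.
\end{proof}

\section{Unbiased Monte Carlo estimator}\label{se:est}

In Lemma \ref{le:dens} the factor $m_z(y)$ is explicit and carries the boundary singularity, so only $h_z$ has to be estimated. We replace $A$ in $h_z$ by a random piecewise polynomial, shared by all observations and built from the same random numbers for all $\vt$. We then evaluate the resulting kernel and remove the bias. No paths are simulated, so the mutation rates need no change of measure.

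\subsection{Random approximation of the selection potential}

The points $\xi_j=j^2/(2N^2)$ and $1-\xi_j$, $0\le j\le N$, divide $[0,1]$ into $2N$ cells. In each cell $I$ we draw an independent uniform point $U_I$. Let $P_If$ be the polynomial of degree less than $s$ that interpolates $f$ at $s$ equally spaced points of $I$, and set
\[
S_Nf=P_If+(f-P_If)(U_I)\quad\text{on }I.
\]
The random operator $S_N$ is linear and uses at most $2N(s+1)$ values of $f$.

\begin{lemma}\label{le:sur}
Let $\|f\|_{C^s}\le1$ and $\delta=S_Nf-f$. Then $\|\delta\|_\infty\le2N^{-s}$ for every realization, and $\big\|\,\|\delta\|_*\big\|_q\le C_qN^{-s-1/2}$ for $1\le q<\infty$.
\end{lemma}

\begin{proof}
The cell $I_j$ between $\xi_{j-1}$ and $\xi_j$ satisfies $|I_j|\le j/N^2$ and $|I_j|/\xi_j\le2/j$. On it $|\delta|\le2|I_j|^s$, which gives the first claim. For $x\in I_j$ it also gives
\begin{equation}\label{eq:cell}
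\frac1x\Big|\int_{\xi_{j-1}}^x\delta\Big|\le\frac{2|I_j|^{s+1}}{\xi_j}\le4j^{s-1}N^{-2s}\le4N^{-s-1}.
\end{equation}
The integrals $\int_{I_j}\delta$ are independent and centred. So $\mathcal M_j=\sum_{i\le j}\xi_i^{-1}\int_{I_i}\delta$ is a martingale with increments bounded by $4N^{-s-1}$. By Burkholder's inequality, $\mathcal M^*=\max_{j\le N}|\mathcal M_j|$ satisfies $\|\mathcal M^*\|_q\le C_qN^{-s-1/2}$. Summation by parts gives
\[
\Big|\int_0^{\xi_j}\delta\Big|=\Big|\xi_j\mathcal M_j-\sum_{i\le j}(\xi_i-\xi_{i-1})\mathcal M_{i-1}\Big|\le2\xi_j\mathcal M^*.
\]
Together with \eqref{eq:cell}, this shows $|\int_0^x\delta|\le x(2\mathcal M^*+4N^{-s-1})$ for $x\le\frac12$. The right half is symmetric.
\end{proof}

\subsection{Evaluation of the kernel for piecewise polynomial potentials}

The next lemma shows that the arithmetic is almost as cheap as the sampling.

\begin{lemma}\label{le:eval}
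Let $N\ge N_0$, and let $z\in\cZ$ have a potential that is a polynomial of degree less than $s$ on each of the $2N$ cells. There is an approximation $\hat h^N_z$, continuous in $a$, $b$ and the coefficients of these polynomials, such that
\[
|\hat h^N_z(x,y;t)-h_z(x,y;t)|\le N^{-2s-1}\quad\text{for all }x,y\in[0,1],\ t\in[\tau,1/\tau].
\]
Any $n$ of its values can be computed at a total cost of at most $C(n+N)\log^6N$.
\end{lemma}

\begin{proof}
Let $\epsilon$ be the largest power of $2$ not exceeding $N^{-2s-2}$. By Lemma \ref{le:stab}(a), moving $x$ and $y$ to the nearest points of $[\epsilon,1-\epsilon]$ changes $h_z$ by at most $C\epsilon$. By symmetry we may thus assume $\epsilon\le x\le y\le1-\epsilon$.

\emph{Contour integral.} In the variables $(u,v/\sqrt{1+|\lambda|})$, the matrix of the system \eqref{eq:sys} has norm at most $C\sqrt{1+|\lambda|}/\rho$. By Gronwall's inequality, the transfer matrix between any two points of $[\epsilon,1-\epsilon]$ has norm at most
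\begin{equation}\label{eq:transfer}
\exp\big(C\sqrt{1+|\lambda|}\,\log N\big).
\end{equation}
By \eqref{eq:ubound}, the same bound holds for $u_0,v_0,u_1,v_1$ on that interval.

The entire function $W$ has order at most $\frac12$, and $\dot W(0)=\int m_z\ge c$. Hadamard's theorem gives $W(\lambda)=\dot W(0)\,\lambda\prod_{k\ge1}(1+\lambda/\mu_k)$. In the sector $|\arg\lambda|\le3\pi/4$ each factor of the product has modulus at least $\max(2^{-1/2},1-|\lambda|/\mu_k)$. Since $\mu_k\ge ck^2$, in this sector
\begin{equation}\label{eq:Wlow}
|W(\lambda)|\ge c|\lambda|e^{-C\sqrt{|\lambda|}}.
\end{equation}
The contour $\Gamma=\{2+re^{\pm3\pi i/4}:r\ge0\}$, oriented upwards, is at distance $\sqrt2$ from the complement of the sector. Within distance $1$ of $\Gamma$, the function $f(\lambda)=e^{\lambda t}u_0(x)u_1(y)/W(\lambda)$ is therefore holomorphic, and
\begin{equation}\label{eq:f}
|f(\lambda)|\le\exp(-c|\lambda|+C\log^2N).
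\end{equation}
We have $e^{t\cG_z}=\frac1{2\pi i}\int_\Gamma e^{\lambda t}(\lambda-\cG_z)^{-1}d\lambda$. By Lemma \ref{le:spec}, Fubini's theorem and continuity in $(x,y)$, it follows that $h_z(x,y;t)=\frac1{2\pi i}\int_\Gamma f(\lambda)d\lambda$.

\emph{Quadrature.} Let $M=\lceil c_0\log^2N\rceil$, where $c_0$ is a large constant. Keep the part $r\le M$ of $\Gamma$ and cut it into $4M$ segments of length $\frac12$. On each segment use Fej\'er's rule, which integrates the interpolant at $M$ Chebyshev points and has explicit positive weights. By Cauchy's estimate for $f^{(M)}$ and \eqref{eq:f}, the interpolation error is at most $2^{-M}\exp(C\log^2N)$. Including the discarded tails, the total error is at most $\exp(-cM+C\log^2N)$.

\emph{Values at the nodes.} Fix one of the $4M^2$ nodes $\lambda$, so that $|\lambda|\le M+2$. Add to the mesh the points $2^{-i}$ and $1-2^{-i}$ that lie in $[\epsilon,1-\epsilon]$. This divides $[\epsilon,1-\epsilon]$ into $P\le CN$ intervals, and each interval $[\xi,\xi']$ in the left half has $\xi'\le2\xi$. The right half is symmetric.

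Consider the complex disc of radius $\xi'-\xi$ about the midpoint of $[\xi,\xi']$. On it $|\rho|\ge c(\xi'-\xi)$, and the polynomial $V$ is bounded by $C$ because its degree is less than $s$. The solutions of \eqref{eq:sys} with unit initial vectors at the midpoint are thus holomorphic on the disc and bounded by $e^{C\sqrt M}$. So the Taylor polynomials of $u$ and $u'$ of degree $M$ have error at most $2^{-M}e^{C\sqrt M}$ on $[\xi,\xi']$. They cost $O(M)$ operations, since the equation
\[
\rho u''+2(\alpha+\rho V')u'=2\lambda u
\]
has polynomial coefficients and yields a recurrence of bounded length. With $v=e^{2V}u'$, we obtain the transfer matrix between any two points of $[\xi,\xi']$ with error at most $\epsilon_1=2^{-M}e^{C\sqrt M}$.

The initial vector $(u_0,v_0)(\epsilon)$ is obtained to the same accuracy from the Taylor series at $0$. Indeed $2\epsilon<\xi_1$, so \eqref{eq:H}--\eqref{eq:ubound} remain valid on the complex disc $|x|\le2\epsilon$, and the leading coefficient $(j+1)(j+a)$ of the recurrence at $0$ never vanishes. The same applies to $(u_1,v_1)(1-\epsilon)$.

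We propagate these two vectors through the $P$ intervals. By \eqref{eq:transfer}, every product of consecutive exact transfer matrices has norm at most $E=\exp(C\sqrt M\log N)$. Expanding a product of perturbed matrices shows that its error is at most $E\big((1+E\epsilon_1)^P-1\big)$. Now $P$, $E$ and, by \eqref{eq:Wlow}, $1/|W|$ are all at most $\exp(CM/\sqrt{c_0})$. So for large $c_0$ the computed Wronskian is nonzero and $f(\lambda)$ is computed with error at most $e^{-cM}$.

Let $\hat h^N_z$ be the real part of the resulting approximation of $\frac1{2\pi i}\int_\Gamma f$. Its error is at most $C\epsilon+Ce^{-cM}\le N^{-2s-1}$. The propagation costs $O(NM)$ per node and does not involve $(x,y,t)$. Each value then costs a further $O(M)$ per node, so the total is $O((n+N)M^3)$. The mesh, the nodes and the degrees do not depend on $z$, and no denominator vanishes. This gives continuity.
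\end{proof}

\subsection{Theoretical guarantees}

For $j\ge0$ let $N_j=2^jN$, take independent operators $S_{N_j}$, and put
\[
z_j(\vt)=\big(a,b,S_{N_j}A(\cdot;\sigma)\big),\qquad
Q_j(\vt)=\prod_{i=1}^nm_{z(\vt)}(x^i)\,\hat h^{N_j}_{z_j(\vt)}(x^{i-1},x^i;\Delta t_i).
\]
Independently, draw $J\ge1$ with $\Pr(J=j)=\pi_j=(2^{3/2}-1)2^{-3j/2}$. Our estimator has the single-term form of \cite{RG}:
\begin{equation}\label{eq:est}
\cL^n_N(\vt)=Q_0(\vt)+\frac{Q_J(\vt)-Q_{J-1}(\vt)}{\pi_J}.
\end{equation}
Its random input consists of $J$ and the uniform points of the levels $0$, $J-1$ and $J$. This input is drawn once, and its law depends neither on $\vt$ nor on the data.

\begin{theorem}\label{th:main}
Let $n\ge1$ and $N\ge N_0n^{1/s}$.
\begin{itemize}
\item[(a)] The function $\cL_N^n$ is continuous on $\Theta$, and $\E\cL^n_N(\vt)=\cL^n(\vt)$ for every $\vt=(a,b,\sigma)\in\Theta$. One value has expected cost at most $C(n+N)\log^6N$ and uses on average at most $n+CN$ evaluations of $A$.
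\item[(b)] For every realization, $\ \sup_\Theta|\cL^n_N/\cL^n-1|\le CnN^{-s}\le\frac12$. In particular $\cL^n_N>0$.
\item[(c)] For $1\le q<\infty$, $\ \sup_\Theta\|\cL^n_N/\cL^n-1\|_q\le C_q\,nN^{-s-1/2}$. Under Assumption 3,
\[
\Big\|\sup_{\vt\in\Theta}\Big|\frac{\cL^n_N(\vt)}{\cL^n(\vt)}-1\Big|\,\Big\|_q\le C_q\,nN^{-s-1/2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Define
\begin{equation}\label{eq:Psi}
\Psi(z)=\frac1n\sum_{i=1}^n\log h_z(x^{i-1},x^i;\Delta t_i).
\end{equation}
By Lemmas \ref{le:stab} and \ref{le:dens}, $\Psi$ is defined within distance $c$ of each $z(\vt)$, its derivatives up to order three are bounded there by $C$, and it satisfies the bounds of Lemma \ref{le:stab}(b) at $z(\vt)$. Put $\delta_j=S_{N_j}A-A$ and $g_j(\vt)=\Psi(z(\vt)+\delta_j)-\Psi(z(\vt))$. Taylor's formula and Lemma \ref{le:sur} give
\begin{equation}\label{eq:g}
|g_j|\le CN_j^{-s},\qquad |g_j|\le C\big(\|\delta_j\|_*+N_j^{-2s}\big).
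\end{equation}
For large $N_0$ we thus have $n|g_j|\le1$. Lemma \ref{le:eval} then gives $Q_j/\cL^n=e^{ng_j}+O(nN_j^{-2s-1})$, and in particular
\begin{equation}\label{eq:Q}
\sup_\Theta|Q_j/\cL^n-1|\le CnN_j^{-s}.
\end{equation}
Since $1/\pi_j\le2^{3j/2}$ and $s>3/2$, this proves (b). It also shows that
\begin{equation}\label{eq:G}
\frac{\cL^n_N}{\cL^n}=G+O(nN^{-2s-1}),\qquad G=e^{ng_0}+\frac{e^{ng_J}-e^{ng_{J-1}}}{\pi_J}.
\end{equation}

By \eqref{eq:Q}, the series in
\[
\E\cL_N^n=\E Q_0+\sum_{j\ge1}\E(Q_j-Q_{j-1})
\]
converges absolutely, and the right side equals $\lim_j\E Q_j=\cL^n$. The coefficients of $S_{N_j}A$ are linear in finitely many values of $A$, so continuity follows from Lemma \ref{le:eval}. The cost bounds follow from the same lemma and $\sum_j\pi_j2^jj^6<\infty$. This proves (a).

The first bound in (c) follows from \eqref{eq:G}, the second inequality in \eqref{eq:g} and Lemma \ref{le:sur}, by conditioning on $J$. Under Assumption 3, put
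\[
Z_j=N_j^{-2s}+\sup_\sigma\Big(\|\delta_j\|_*+\sum_{l=1}^d\|\partial_{\sigma_l}\delta_j\|_*\Big),\qquad Z=Z_0+\frac{Z_J+Z_{J-1}}{\pi_J}.
\]
The operator $S_{N_j}$ commutes with $\partial_\sigma$. So Lemma \ref{le:sur} applies, for each $\sigma$, to $\delta_j$ and to its first and second derivatives in $\sigma$. The function $\sigma\mapsto\|\delta_j\|_*$ is Lipschitz, and its $l$-th partial derivative is bounded almost everywhere by $\|\partial_{\sigma_l}\delta_j\|_*$. The same is true with a first derivative of $\delta_j$ in place of $\delta_j$. The embedding $W^{1,q}\subset L^\infty$ on the box of values of $\sigma$, for $q>d$, and Fubini's theorem give $\|Z_j\|_q\le C_qN_j^{-s-1/2}$. Conditioning on $J$, we get for every $q<\infty$
\begin{equation}\label{eq:Z}
\|Z\|_q\le C_qN^{-s-1/2}.
\end{equation}
For a partial derivative $\partial$ in $\vt$, and with $z=z(\vt)$,
\begin{align*}
\partial g_j&=D\Psi(z+\delta_j)[\partial z+\partial\delta_j]-D\Psi(z)[\partial z]\\
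&=D^2\Psi(z)[\partial z,\delta_j]+D\Psi(z)[\partial\delta_j]+O(N_j^{-2s}).
\end{align*}
By Lemma \ref{le:stab}(b) and \eqref{eq:g}, $|g_j|+|\nabla g_j|\le CZ_j$. Therefore
\begin{equation}\label{eq:gradG}
\sup_\Theta\big(|G-1|+|\nabla G|\big)\le CnZ ,
\end{equation}
and \eqref{eq:G} and \eqref{eq:Z} complete the proof.
\end{proof}

For fixed $N$, the estimator is a bounded random element of $C(\Theta)$. The strong law used in \cite{GN} therefore also applies to averages of independent copies of it, now jointly in mutation and selection. Increasing $N$ is far more effective, as the next result shows.

\begin{corollary}\label{co:mle}
Suppose that $\cL^n$ has a unique maximizer $\vt^n$ in $\Theta$, and let $\vt^n_N$ be any maximizer of $\cL^n_N$. Then $\vt^n_N\to\vt^n$ as $N\to\infty$, for every realization. If Assumption 3 holds and, for some $\kappa>0$,
\begin{equation}\label{eq:growth}
\log\cL^n(\vt^n)-\log\cL^n(\vt)\ge n\kappa|\vt-\vt^n|^2\quad\text{for all }\vt\in\Theta,
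\end{equation}
then for $N\ge N_0n^{1/s}$ and $1\le q<\infty$,
\[
\big\|\,|\vt^n_N-\vt^n|\,\big\|_q\le C_q(1+\kappa^{-1})N^{-s-1/2}.
\]
\end{corollary}

Condition \eqref{eq:growth} holds for some $\kappa$ whenever the unique maximizer is interior and has a nonsingular Hessian.

\begin{proof}
The first claim follows from Theorem \ref{th:main}(b) and the compactness of $\Theta$. For the second, $G\ge\frac14$ when $N_0$ is large. By \eqref{eq:G} and \eqref{eq:gradG}, $\log(\cL^n_N/\cL^n)$ is then within $CnN^{-2s-1}$ of the $CnZ$-Lipschitz function $\log G$. Put $r=|\vt^n_N-\vt^n|$. Since $\cL^n_N(\vt^n_N)\ge\cL^n_N(\vt^n)$, condition \eqref{eq:growth} gives $\kappa r^2\le CZr+CN^{-2s-1}$. Hence $r\le CZ/\kappa+C\kappa^{-1/2}N^{-s-1/2}$, and \eqref{eq:Z} applies.
\end{proof}

The constants do not depend on the data, so we may also let $n$ grow.

\begin{corollary}\label{co:eff}
Let Assumption 3 hold, and let the data be drawn from \eqref{eq:WF} at a fixed spacing $\Delta$, under an interior parameter $\vt_0=(a_0,b_0,\sigma_0)$. Suppose that $\sigma\mapsto A(\cdot;\sigma)$ is injective and that the functions $\partial_{\sigma_l}A(\cdot;\sigma_0)$ are linearly independent. Then the stationary Fisher information $\mathcal I$ of one transition is positive definite, and for any choice $N=N(n)\ge N_0n^{1/s}$,
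\[
\vt^n_N-\vt^n=o_P(1/n),\qquad \sqrt n\,(\vt^n_N-\vt_0)\Rightarrow\mathcal N(0,\mathcal I^{-1}).
\]
With $N=\lceil N_0n^{1/s}\rceil$, a likelihood evaluation has expected cost $O(n\log^6n)$.
\end{corollary}

\begin{proof}
By Lemma \ref{le:dens}, the sampled chain satisfies Doeblin's condition, and its invariant density is proportional to $m_{z(\vt_0)}$. By Lemmas \ref{le:stab} and \ref{le:dens}, $\log p_\vt(x,y;\Delta)$ is $C^2$ in $\vt$. It and its first two derivatives are bounded by $C(1+|\log\rho(y)|)$, which has all moments under the invariant law. Hence $n^{-1}\log\cL^n$ and its Hessian converge almost surely, uniformly on $\Theta$, to their stationary expectations. Also $\int p_\vt\,dy=1$ may be differentiated twice under the integral. So the score at $\vt_0$ is a martingale, and the limiting Hessian at $\vt_0$ is $-\mathcal I$.

If $p_\vt=p_{\vt_0}$ almost everywhere, then $m_{z(\vt)}$ and $m_{z(\vt_0)}$ are proportional. Their behaviour at the endpoints gives $(a,b)=(a_0,b_0)$, and then $A(0;\cdot)=0$ and injectivity give $\sigma=\sigma_0$. By Jensen's inequality the limiting log-likelihood has $\vt_0$ as its unique maximizer, so $\vt^n\to\vt_0$ almost surely.

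Suppose that $\omega^\top\mathcal I\omega=0$. By continuity, $\omega\cdot\nabla\log m_{z(\vt)}(y)=-\omega\cdot\nabla\log h_{z(\vt)}(x,y;\Delta)$ at $\vt_0$ for all $x,y\in(0,1)$. The right side is symmetric in $x$ and $y$, so the left side is constant. The left side equals $\omega_a\log y+\omega_b\log(1-y)+2\sum_l\omega_l\partial_{\sigma_l}A(y;\sigma_0)$. Boundedness forces $\omega_a=\omega_b=0$, and then $A(0;\cdot)=0$ and linear independence give $\omega=0$.

Thus $\mathcal I$ is positive definite. By the uniform convergence above, almost surely \eqref{eq:growth} holds for all large $n$ with a fixed $\kappa>0$. The martingale central limit theorem and a Taylor expansion of the score give $\sqrt n(\vt^n-\vt_0)\Rightarrow\mathcal N(0,\mathcal I^{-1})$, as in \cite{Bil}. Finally, Corollary \ref{co:mle}, applied conditionally on the data, gives $\vt^n_N-\vt^n=O_P(n^{-1-1/(2s)})$.
\end{proof}

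\section{Optimality of the convergence rate}\label{se:lower}

An \emph{algorithm with budget $N$} is any measurable randomized procedure that knows the data and learns about the potential through adaptively chosen queries. On each model under consideration, the expected number of queries must be at most $N$. A query at $(x,\sigma)$ returns the potential and all its existing derivatives at that point. Arithmetic is free and bias is allowed. The method of \cite{GN}, which evaluates $A$ at the data and $\eta,\eta'$ along simulated bridges, is of this kind.

The lower bounds hold in an arbitrarily small neighbourhood of any given model. For $0<\varepsilon\le1$ let $\mathcal D_\varepsilon=\{\delta\in C_c^\infty(0,1):\|\delta\|_{C^s}\le\varepsilon\}$. The algorithm may know $A$ completely, and only $\delta$ is hidden from it.

\begin{theorem}\label{th:lower}
(a) Fix $\vt\in\Theta$, and let $\cL^n_\delta$ be the likelihood of the model with potential $A+\delta$. If $N\ge\max(n,N_0)$, the output $\hat\cL$ of any algorithm with budget $N$ satisfies
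\[
\sup_{\delta\in\mathcal D_\varepsilon}\E\big|\hat\cL/\cL^n_\delta(\vt)-1\big|\ge c\,\varepsilon\,nN^{-s-1/2}.
\]
(b) Let Assumption 3 hold, and suppose that $\cL^n$ has a unique maximizer $\vt^n$, which is interior and has a nonsingular Hessian. Let $\sigma_1^n$ be its $\sigma_1$-coordinate, and let $\vt_\delta$ be an MLE of the model with potential $A+(\sigma_1-\sigma_1^n)\delta$. There is $c'>0$, depending on the model and the data, such that for all large $N$ the output $\hat\vt$ of any algorithm with budget $N$ satisfies
\[
\sup_{\delta\in\mathcal D_\varepsilon}\E|\hat\vt-\vt_\delta|\ge c'\varepsilon N^{-s-1/2}.
\]
\end{theorem}

\begin{proof}
Let $F$ be the linear functional $\delta\mapsto D\Psi(z(\vt))[\delta]$, with $\Psi$ as in \eqref{eq:Psi} and with $\vt=\vt^n$ in case (b). We know that $|F(\delta)|\le C\|\delta\|_*$. Adding a constant $r$ to $V$ leaves $\cG_z$ unchanged and multiplies $h_z$ by $e^{-2r}$. Hence $F(1)=-2$, whatever the data.

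\emph{Many cells influence $F$.} Fix a nonnegative $\chi\in C_c^\infty(0,1)$ with integral one. Divide $[0,1]$ into $M$ equal cells and let $\chi_j(x)=\chi(Mx-j)$. Let $\beta\le\frac14$ and $M\ge1/\beta$, and let $\mathcal J$ index the cells contained in $[\beta,1-\beta]$. The function $\psi=1-\sum_{j\in\mathcal J}\chi_j$ has integral zero over each of these cells. So $|\int_0^x\psi|$ equals $x$ for $x\le\beta$ and is at most $3\beta$ for $\beta\le x\le\frac12$. The right half is symmetric, and therefore $\|\psi\|_*\le6\beta^\nu$.

Fix $\beta$ so small that $|F(\psi)|\le1$. Then $\sum_{\mathcal J}|F(\chi_j)|\ge1$. Also $\|\chi_j\|_*\le2/(\beta M)$, so $|F(\chi_j)|\le C_1/M$ for $j\in\mathcal J$, with a constant $C_1\ge1/\beta$. It follows that at least $M/(2C_1)$ cells satisfy $|F(\chi_j)|\ge1/(2M)$. Take $M=\lceil10C_1N\rceil$. As $n\le N$, there is a set $\mathcal J'$ of $4N$ such cells with none of $x^1,\dots,x^n$ in their interior.

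\emph{Random signs.} As in \cite{Bak}, take independent uniform signs $\varsigma_j$ and put
\[
\delta=\frac{\varepsilon M^{-s}}{\|\chi\|_{C^s}}\sum_{j\in\mathcal J'}\varsigma_j\chi_j\in\mathcal D_\varepsilon .
\]
Each query reveals at most one sign, and we may give the algorithm the sign of every cell it queries. With probability at least $\frac12$ it makes at most $2N$ queries. Given its internal randomness and all its answers, the signs of the unqueried cells remain independent and uniform, and on that event there are at least $2N$ of them. A symmetric variable $Y$ satisfies $\E|Y-r|\ge\E|Y|$ for every $r$. So Khintchine's inequality gives, for any real output $\hat F$, the first of the bounds
\begin{equation}\label{eq:bak}
\E|\hat F-F(\delta)|\ge c\,\varepsilon N^{-s-1/2},\qquad \E|F(\delta)|\le C\varepsilon N^{-s-1/2}.
\end{equation}
The second follows by computing the variance. Both expectations include the signs.

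(a) Since $\delta$ vanishes at $x^1,\dots,x^n$,
\[
\frac{\cL^n_\delta(\vt)}{\cL^n(\vt)}=e^{n(\Psi(z(\vt)+\delta)-\Psi(z(\vt)))}=1+nF(\delta)+O(\varepsilon^2n^2N^{-2s}).
\]
This ratio is at most $2$, and $n^2N^{-2s}\le nN^{-s-1}$. Applying \eqref{eq:bak} to $\hat F=(\hat\cL/\cL^n(\vt)-1)/n$ proves (a).

(b) The perturbation adds to $n^{-1}\log\cL^n$ the function
\[
g(\vt)=\Psi\big(z(\vt)+(\sigma_1-\sigma_1^n)\delta\big)-\Psi(z(\vt)).
\]
By Lemma \ref{le:stab}(a), $g$ and its Hessian are $O(N^{-s})$ uniformly on $\Theta$. Moreover $\nabla g(\vt^n)=F(\delta)\mathbf e$, where $\mathbf e$ is the unit vector of the coordinate $\sigma_1$. In particular $\omega=\vt_\delta-\vt^n\to0$ as $N\to\infty$, uniformly in the signs.

Let $\mathbf H$ be the Hessian of $n^{-1}\log\cL^n$ at $\vt^n$. The first order condition at $\vt_\delta$ reads
\[
0=\mathbf H\omega+F(\delta)\mathbf e+o(|\omega|).
\]
Hence $|\omega|=O(|F(\delta)|)$ and $-\mathbf e^\top\mathbf H\omega=F(\delta)+o(|F(\delta)|)$, again uniformly in the signs. For $\hat F=-\mathbf e^\top\mathbf H(\hat\vt-\vt^n)$ we obtain
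\[
|\hat F-F(\delta)|\le\|\mathbf H\|\,|\hat\vt-\vt_\delta|+o(|F(\delta)|),
\]
and the two bounds in \eqref{eq:bak} prove (b).
\end{proof}

For $N\ge n$, the estimator \eqref{eq:est} has budget $O(N)$ at a given $\vt$. So Theorem \ref{th:main}(c) is sharp in both $n$ and $N$, and unbiasedness and positivity cost nothing in the rate. For the MLE, suppose that $A$ is affine in $\sigma$. The values of $A$ at the $O(N)$ sampled points and at $d+1$ values of $\sigma$ then determine the whole function $\cL^n_N$, and the models in (b) are again affine. Thus Corollary \ref{co:mle} and Theorem \ref{th:lower}(b) match already within affine families.

\section{Joint estimation for the coupled Wright-Fisher diffusion}\label{se:coupled}

Consider now $L$ loci with frequencies solving
\[
dX^l_t=\big[\tfrac12(a_l-(a_l+b_l)X^l_t)+\rho(X^l_t)\,\partial_{x_l}A(X_t;\sigma)\big]dt+\sqrt{\rho(X^l_t)}\,dB^l_t,\qquad l=1,\dots,L,
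\]
with independent Brownian motions. Here $A(\cdot;\sigma)$ is a polynomial of total degree at most $D\ge1$, whose coefficients are given continuous functions of $\sigma$. The case $D=2$ contains the coupled model of \cite{GHK,GN}, and for $L=1$ it contains haploid and diploid selection. The parameter $\vt$, which includes all $2L$ mutation rates, ranges over a compact box in $(0,\infty)^{2L}\times\R^d$. Assumption 2 is imposed in each coordinate, and constants may now depend on the model.

A polynomial is determined by finitely many values, so the obstruction of Section \ref{se:lower} disappears. We use a truncated Jacobi expansion, as \cite{SS} does for one locus, and prove a uniform error bound that allows its bias to be removed.

\begin{theorem}\label{th:coupled}
For $N\ge N_0+\log n$ there is an unbiased estimator $\cL^n_N$ of $\cL^n$ that is continuous in $\vt$, has a random input independent of $\vt$, and has expected cost at most $CnN^{L+3}$ per value. For every realization,
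\[
\sup_\Theta|\cL^n_N/\cL^n-1|\le Cne^{-N}\le\tfrac12 .
\]
If the MLE $\vt^n$ is unique, the maximizers $\vt^n_N$ converge to it. Under \eqref{eq:growth}, $|\vt^n_N-\vt^n|\le C\kappa^{-1/2}e^{-N/2}$.
\end{theorem}

\begin{proof}
Let $m_0$ be the product of the $\mathrm{Beta}(a_l,b_l)$ densities and $\cG_0$ the neutral generator. The function $\phi=e^{-A}\cG_0e^A$ is a polynomial of degree at most $2D$. The Girsanov argument of Lemma \ref{le:dens} gives
\[
p_\vt(x,y;t)=m_0(y)\,e^{A(y)-A(x)}\,h(x,y;t),\qquad h\ge c,
\]
where $h$ is now the kernel of $e^{t(\cG_0-\phi)}$ with respect to $m_0$.

Let $P_{\mathbf j}$, $\mathbf j\in\mathbb N_0^L$, be the orthonormal products of Jacobi polynomials, and let $|\cdot|$ denote the $\ell^1$ norm of an index. Then $\cG_0P_{\mathbf j}=-\mu_{\mathbf j}P_{\mathbf j}$ with $c|\mathbf j|^2\le\mu_{\mathbf j}\le C|\mathbf j|^2$. The norm of $P_{\mathbf j}$ in $L^2([\frac14,\frac34]^L)$ is at most $C$, so expanding it in the Legendre polynomials of that cube gives $\|P_{\mathbf j}\|_\infty\le C^{|\mathbf j|+1}$. The entries $\Phi_{\mathbf i\mathbf j}=\int\phi P_{\mathbf i}P_{\mathbf j}m_0$ are bounded by $C$. By the three-term recurrence they are explicit, continuous in $\vt$, and zero unless $|\mathbf i-\mathbf j|\le2D$.

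The Dyson expansion writes $h$ as a sum over paths of indices:
\[
h=\sum_{r\ge0}(-1)^r\sum_{\mathbf j_0,\dots,\mathbf j_r}P_{\mathbf j_0}(x)\,\Phi_{\mathbf j_0\mathbf j_1}\cdots\Phi_{\mathbf j_{r-1}\mathbf j_r}P_{\mathbf j_r}(y)\int_{t_0+\dots+t_r=t}e^{-\sum_it_i\mu_{\mathbf j_i}}\,dt_1\cdots dt_r .
\]
Call $\max_i|\mathbf j_i|$ the height of a path. At most $(r+1)(k+1)^L(4D+1)^{Lr}$ paths with $r$ steps and height $k$ contribute, and each contributes at most $C^{k+r+1}/r!$ in modulus. If $r\le k/(4D)$, all indices of the path have norm at least $k/2$, which gives a further factor $e^{-ck^2}$. So the paths of height $k$ contribute in total at most
\[
C^{k+1}\Big(e^{-ck^2}+\sum_{r>k/(4D)}\frac{C^r}{r!}\Big)\le C'e^{-k}.
\]
In particular, the expansion converges absolutely and uniformly.

The paths of height at most $N$ sum to $\sum_{\mathbf i,\mathbf j}P_{\mathbf i}(x)(e^{-t\mathbf M})_{\mathbf i\mathbf j}P_{\mathbf j}(y)$, where $\mathbf M$ is the restriction of $\operatorname{diag}(\mu_{\mathbf j})+\Phi$ to $|\mathbf j|\le N$. Replace the exponential by its Taylor polynomial of degree $N^3$, and call the result $\hat h^N$. Since $\|\mathbf M\|\le CN^2$, this adds an error of at most $e^{CN^2}(C/N)^{N^3}$. Hence $|\hat h^N-h|\le Ce^{-N}$. The function $\hat h^N$ is continuous in $\vt$. One value costs $O(N^{L+3})$, because $\mathbf M$ has $O(N^L)$ nonzero entries.

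Let $Q_j$ be the likelihood computed with $\hat h^{N+j}$ in place of $h$, so that $|Q_j/\cL^n-1|\le Cne^{-N-j}$. Define $\cL^n_N$ by \eqref{eq:est} with $\pi_j=2^{-j}$. It is unbiased by telescoping. The error bound holds because $2/e<1$, and the cost bound because $\sum_j2^{-j}(N+j)^{L+3}\le CN^{L+3}$. The maximizers converge by uniform convergence and compactness. Under \eqref{eq:growth}, comparing $\cL^n_N$ at $\vt^n_N$ and at $\vt^n$ gives $n\kappa|\vt^n_N-\vt^n|^2\le Cne^{-N}$.
\end{proof}

\section{Conclusion}\label{se:conc}

Mutation and selection in a Wright-Fisher diffusion can be estimated together from one positive, continuous and unbiased estimate of the likelihood. Randomizing the potential instead of the path avoids the singularity between path laws. For continuously differentiable selection it also raises the rate from $N^{-1/2}$ to the optimal $N^{-5/2}$, at a cost that is nearly additive in $n$ and $N$.

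These results are theoretical. We have not implemented the estimators or studied rounding errors. The constants, including the threshold $N_0$, are not explicit, and our bounds on them deteriorate for strong selection, for vanishing mutation rates and for short sampling intervals. Quantifying this dependence, and finding the optimal rate for non-polynomial interactions between several loci, remain open problems.

\end{document}
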